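\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ang}{ang}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title{Prioritized Inverse Kinematics: Worst-Case Limits on the Number of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In prioritized inverse kinematics (PIK), each task disturbs the tasks below it, and known stability conditions suggest that a sampled controller can handle only a limited number of tasks.
We determine this limit, up to absolute constant factors, for three standard decoupled PIK solutions.
Suppose that one set of constant gains must give the linearized error dynamics an overshoot of at most $M$ and a time constant of at most $N$ samples, for every Jacobian whose (preconditioned) singular values lie in a given interval with endpoint ratio $e^\alpha>1$.
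When $M$ and $N$ exceed a threshold depending on $\alpha$, the largest possible number of tasks is of order $e^{\pi^2/(2\alpha)}\log M\log N/(\alpha(1+\alpha))$.
Hence Cholesky preconditioning with a fixed weight postpones the limit without removing it.
For $l$ tasks the critical weight is proportional to $1/\sqrt{\log l}$, and we find the constant.
We also show that constant damping can make the gain of the recursive PIK solution exponential in $l$ on well-conditioned Jacobians.
Finally, we give a PIK solution that is bounded and globally Lipschitz in the Jacobian and that tracks in nonsingular task spaces with a sampling period independent of $l$.
In exchange, it switches tasks off from the first rank deficiency downward.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{rioritized} inverse kinematics (PIK) computes the motion of a mechanism from an ordered list of tasks.
Each task acts in the null space of the tasks above it, so it cannot disturb them.
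It does disturb the tasks below it, and these can respond in two ways.
The recursive solution \cite{Nakamura1987}\cite{Siciliano1991} subtracts the disturbance explicitly and needs damping near singularities.
Decoupled solutions \cite{Chiaverini1997}\cite{Baerlocher1998} avoid algorithmic singularities by leaving the disturbance to feedback.
Priority has also been extended to inequality tasks \cite{Kanoun2011}\cite{Escande2014} and combined with preconditioning \cite{An2014}.
Since these methods are meant for mechanisms with many joints, one would like to know how many tasks they can handle.

The available theory gives sufficient conditions.
Antonelli \cite{Antonelli2009} derived conditions on the gains for regulation in continuous time.
Falco and Natale \cite{Falco2011} estimated gains and regions of attraction in discrete time for a single task.
Marti-Saumell et al.\ \cite{Marti2020} tuned the gains of many tasks by a semidefinite program that makes the error norm decrease at each sample.
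However, they did not determine how fast a decrease is attainable.
An and Lee studied the nonsmoothness of a class of PIK solutions \cite{An2019a}, and then proved task convergence and stability for this class in nonsingular task spaces \cite{An2019b}.
Their conditions ask for gains that grow geometrically down the hierarchy, and hence for a sampling period that shrinks quickly with the number of tasks.
They concluded that this number is limited in discrete time and proposed preconditioning as a remedy.
However, a sufficient condition cannot tell whether the limit belongs to the controller or to the estimate, nor how much preconditioning is needed.

In this paper, we answer both questions.
For three standard decoupled solutions with constant gains, the largest number of tasks for which the linearized loop can have overshoot $M$ and a time constant of $N$ samples is of order
\begin{equation}\label{eq:main}
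\frac{e^{\pi^2/(2\log\kappa)}}{\log\kappa\,(1+\log\kappa)}\,\log M\,\log N .
\end{equation}
Here the gains must serve all Jacobians whose singular values lie in a given interval with endpoint ratio $\kappa>1$, and $M$ and $N$ exceed a threshold depending on $\kappa$.
Section \ref{sec:pik} states the problem.
Section \ref{sec:phase} explains where the limit comes from.
Priority acts like causality, with the task index in the role of time, and a causal system with a small ripple in gain can accumulate a large shift in phase.
Feedback begins to amplify errors when this shift reaches $\pi/2$.
Section \ref{sec:discrete} proves \eqref{eq:main} and treats the case without overshoot.
Section \ref{sec:pre} finds the critical weight of preconditioning.
Section \ref{sec:damp} shows that the damped recursive solution suffers from the same effect and constructs a solution that is free of it.
Section \ref{sec:conv} treats nonlinear tracking, and Section \ref{sec:end} concludes.

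Several ingredients are classical.
The guiding idea is Bode's gain--phase relation \cite{Bode1945}, and Bode-type integrals are known to force error amplification in vehicle strings \cite{Seiler2004}\cite{Middleton2010}.
The logarithmic growth of triangular truncation and its effect on Cholesky factors appear in \cite{Mathias1993}\cite{Edelman1995}.
We also use the QR flow \cite{Symes1982}, geometric pseudo-eigenvectors of Toeplitz matrices \cite{Reichel1992}, the covering map of an annulus as a Toeplitz symbol (cf.\ \cite{Pitts1992}), and the usual passage from resolvent bounds to power bounds \cite{Nagy1999}.
We prove the forms that we need.

\section{Prioritized Inverse Kinematics}
\label{sec:pik}

\subsection{PIK Solutions}

We adopt the framework of \cite{An2019b} with time-invariant kinematics.
Let $f=(f_1,\dots,f_l):\R^n\to\R^m$ be continuously differentiable, where task $a$ has dimension $m_a\ge1$ and $m=m_1+\dots+m_l\le n$.
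Let $F=\partial f/\partial q$, let $p(t)$ be the desired task trajectory, and let $e=p-f$.
For a matrix $X$ partitioned by tasks, $X_D$ is its block diagonal part and $X_L$ is its strictly lower block part.
Norms are Euclidean or spectral.

The preconditioner $R$ is either $I$ or the Cholesky factor in $R^TR=F^TF+w^2I$ with a weight $w>0$.
When $F$ has full row rank, we factor $J=FR^{-1}=C\hat J$, where $\hat J\hat J^T=I$ and $C=[C_{ab}]$ is lower triangular with positive diagonal.
The PIK solutions of \cite{An2019b} are
\begin{equation}\label{eq:class}
u=Ur,\quad U=R^{-1}\hat J^TC_D^TL,\quad r=\dot p+Ke,
\end{equation}
where $L$ is block lower triangular and $K=\diag(k_aI_{m_a})$ with $k_a>0$.
The matrix $A=FU=CC_D^TL$ is block lower triangular, which expresses priority.

We call a solution \emph{decoupled} if $L$ is block diagonal.
We call it \emph{standard} if, for a constant $\lambda\ge0$, all blocks $L_{aa}$ follow the same one of the formulas
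\begin{equation}\label{eq:standard}
I,\quad (J_aJ_a^T+\lambda^2I)^{-1},\quad (C_{aa}C_{aa}^T+\lambda^2I)^{-1}.
\end{equation}
The first is the solution for which \cite{An2019b} studies the effect of preconditioning.
The second is the singularity-robust solution of \cite{Chiaverini1997}\cite{Baerlocher1998}, also used in \cite{Marti2020}.
The third inverts the projected Jacobians.

\subsection{Problem Statement}

Fix $0<\sigma_-<\sigma_+<\infty$, and let $\cF$ be the set of $m\times n$ matrices with singular values in $[\sigma_-,\sigma_+]$.
We have $CC^T=FF^T$ without preconditioning and $CC^T=FF^T(FF^T+w^2I)^{-1}$ with it.
So, as $F$ ranges over $\cF$, the factor $C$ ranges over all lower triangular matrices with positive diagonal and singular values in $[s_-,s_+]$, where respectively
\begin{equation*}
s_\pm=\sigma_\pm\quad\text{or}\quad s_\pm=\sigma_\pm/(\sigma_\pm^2+w^2)^{1/2}.
\end{equation*}
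Define $\kappa=s_+/s_-$ and
\begin{equation*}
\alpha=\log\kappa,\qquad l_*=\frac{e^{\pi^2/(2\alpha)}}{1+\alpha},\qquad P=2+\kappa+\frac1\alpha.
\end{equation*}

With sampling period $\eta$ and $t_i=t_0+i\eta$, the discrete joint trajectory is $q_{i+1}=q_i+\eta u(t_i,q_i)$.
For affine $f$ and constant $p$, the errors obey $e_{i+1}=(I-B)e_i$ with $B=\eta AK$.
Given $M,N\ge1$, we ask for
\begin{equation}\label{eq:spec}
\|(I-B)^i\|\le Me^{-i/N}\qquad(i\ge0).
\end{equation}
We say that $l$ tasks are \emph{$(M,N)$-feasible} if one choice of $\eta K$ gives \eqref{eq:spec} for all $F\in\cF$.
The overshoot $M$ decides whether the errors stay in a nonsingular tube.
The time constant is $N\eta$, so a large $N$ forces fast sampling.

Condition \eqref{eq:spec} also governs nonlinear regulation.
Let $p\equiv f(q^*)$ with $F(q^*)\in\cF$, and evaluate $B$ at $q^*$.
As $q_i\to q^*$, we have $e_{i+1}=(I-B)e_i+o(\|e_i\|)$ and $q_{i+1}-q_i=O(\|e_i\|)$.
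Thus \eqref{eq:spec} is necessary for $\|e_i\|\le Me^{-i/N}\|e_0\|$ to hold for all $q_0$ near $q^*$.
It is sufficient for the same bound with $2N$, by induction in the norm $\sup_ie^{i/N}\|(I-B)^ix\|$.

In Sections \ref{sec:phase} to \ref{sec:pre}, we normalize as follows.
Let $s_0^2=s_-s_+$.
Divide $J$, $C$, and $\lambda$ by $s_0$, multiply the last two formulas in \eqref{eq:standard} by $1+\lambda^2$ with the new $\lambda$, and absorb all scalar factors into the gains.
Then $B=AD$ with $D=\diag(d_aI_{m_a})$, and $L=I$ when $C=I$.
Since $C_{aa}^{\pm1}$ are diagonal blocks of $C^{\pm1}$, every standard solution satisfies
\begin{equation}\label{eq:norm}
\|C^{\pm1}\|\le e^{\alpha/2},\quad \|L^{\pm1}\|\le e^{\alpha},\quad \|A^{\pm1}\|\le e^{2\alpha}.
\end{equation}
The letter $c$ denotes positive absolute constants, which may change between occurrences and which we do not optimize.
The imaginary unit is $\jj$.

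\section{Gain and Phase}
\label{sec:phase}

\subsection{Upper Bound on the Phase}

For nonzero $x,y\in\mathbb{C}^m$, let $\angle(x,y)$ be their angle in $\R^{2m}$.
For invertible $X$, let $\ang(X)=\sup_{x\neq0}\angle(x,Xx)$.
Then $\ang(XY)\le\ang(X)+\ang(Y)$, and $\ang(I+E)\le\arcsin\|E\|$ if $\|E\|<1$.
Suppose that $X(0)=I$ and that $\dot X=XE$ or $\dot X=EX$ with continuous $E(t)$.
Subdividing $[0,1]$ gives
\begin{equation}\label{eq:path}
\ang(X(1))\le\int_0^1\|E(t)\|\,dt.
\end{equation}

For block lower triangular $X$ and $\rho\in(0,1)$, let $X_\rho=[\rho^{a-b}X_{ab}]$.
This is a similarity transformation, so it respects products and inverses.
Put $W_\psi=\diag(e^{\jj a\psi}I_{m_a})$ and
\begin{equation*}
H(\psi)=\frac{1+\rho e^{-\jj\psi}}{1-\rho e^{-\jj\psi}}=1+2\sum_{k\ge1}\rho^ke^{-\jj k\psi}.
\end{equation*}
The real part of $H$ is positive and has mean one over $[0,2\pi]$.
Its imaginary part is $-2\rho\sin\psi/(1-2\rho\cos\psi+\rho^2)$, whose modulus has mean $\frac2\pi\log\frac{1+\rho}{1-\rho}$.
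The mean of $(\re H)W_\psi XW_\psi^*$ is $X_\rho$, so $\|X_\rho\|\le\|X\|$.
For an arbitrary square $X$, the mean of $HW_\psi XW_\psi^*$ is $(X_D+2X_L)_\rho$, so
\begin{equation}\label{eq:trunc}
\|(X_D+2X_L)_\rho\|\le\Big(1+\frac2\pi\log\frac{1+\rho}{1-\rho}\Big)\|X\|.
\end{equation}

We now join $C$ to the identity through triangular matrices.
Let $Y=\frac12\log(CC^T)$, so that $\|Y\|\le\alpha/2$.
Let $Q(t)$ solve
\begin{equation*}
\dot Q=Q(X_L-X_L^T),\quad X=Q^TYQ,\quad Q(0)=I.
\end{equation*}
The factor in parentheses is skew-symmetric, so $Q$ stays orthogonal and exists for all $t$.
The matrix $V(t)=e^{tY}Q(t)$ satisfies
\begin{equation*}
\dot V=V(X+X_L-X_L^T)=V(X_D+2X_L).
\end{equation*}
Hence $V$ is block lower triangular and $\dot V_D=V_DX_D$.
Since $V(1)V(1)^T=CC^T$, the matrix $V(1)^{-1}C$ is orthogonal and block triangular, and thus block diagonal.
It follows that $A_\rho=V(1)_\rho V(1)_D^TL$.
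We apply \eqref{eq:path} to these three factors, using \eqref{eq:trunc} for the first, $\|X_D\|\le\alpha/2$ for the second, and the path $e^{t\log L}$ for the third.
The result is
\begin{equation}\label{eq:phase}
\ang(A_\rho)\le\frac\alpha\pi\log\frac{1+\rho}{1-\rho}+2\alpha,\qquad \|A_\rho^{\pm1}\|\le e^{2\alpha}.
\end{equation}

Next we choose $\rho=e^{-\mu}$ with $\mu\le c/l_*$ and a block diagonal $G$ with $\|G\|\|G^{-1}\|\le\kappa$ such that $\tilde A=GA_\rho G^{-1}$ satisfies
\begin{equation}\label{eq:accretive}
\re\langle\tilde Ax,x\rangle\ge P^{-3}\|x\|^2,\qquad\|\tilde A\|\le P^3.
\end{equation}
If $\alpha\le1/4$, take $G=I$ and define $\mu$ by $\tanh(\mu/2)=e^{4\pi-\pi^2/(2\alpha)}$, which is less than $e^{-7}$.
Then $\ang(A_\rho)\le\pi/2-2\alpha$, and \eqref{eq:accretive} follows from $e^{-2\alpha}\sin2\alpha\ge\alpha$.

If $\alpha>1/4$, take $G=L^{1/2}$ and $\mu=5\alpha+\log3$.
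The diagonal blocks of $\tilde A$ are $L_{aa}^{1/2}C_{aa}C_{aa}^TL_{aa}^{1/2}\ge e^{-2\alpha}I$.
Each block subdiagonal of $A$ has norm at most $\|A\|$, so $\|\tilde A_L\|\le e^{3\alpha}\rho/(1-\rho)\le e^{-2\alpha}/2$.
This again gives \eqref{eq:accretive}.
If every $A_{aa}$ is symmetric, the same argument works with $G=I$.

\subsection{Extremal Jacobians}

Let $g(\zeta)=\sum_{k\ge0}g_k\zeta^k$ be bounded and analytic in the unit disc, with real coefficients.
The infinite lower triangular matrix $\mathsf T=[g_{a-b}]_{a,b\ge0}$ represents multiplication by $g$ on power series with square summable coefficients.
Let $T$ be its leading $h\times h$ block.
Then $\|T\|\le\|\mathsf T\|\le\sup|g|$, and $T^{-1}$ is obtained in the same way from $1/g$ if that function is bounded.
If $g(\zeta)=\omega$ with $\zeta\ne0$, then $(\mathsf T-\omega I)^T$ annihilates the vector $(\zeta^a)_{a\ge0}$.
Truncating this vector gives
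\begin{equation}\label{eq:pseudo}
\smin(T-\omega I)\le\sup|g|\,\big(|\zeta|^{-2h}-1\big)^{-1/2}.
\end{equation}

From now on, let
\begin{equation}\label{eq:g}
g(\zeta)=\exp\Big(\frac{2\alpha}\pi\arctan\zeta\Big).
\end{equation}
The arctangent maps the disc onto the strip $|\re z|<\pi/4$, so $g$ maps it onto the annulus $e^{-\alpha/2}<|z|<e^{\alpha/2}$.
Thus $T$ has unit diagonal and is an admissible value of $C$.
On the two halves of the unit circle $|g|=e^{\pm\alpha/2}$, so the squared row norms of $T$ lie in $[1,\cosh\alpha]$.
The phase of $g(\jj\rho)$ equals the leading term in \eqref{eq:phase}.

To deal with unequal gains, we need a version of \eqref{eq:pseudo} that tolerates diagonal perturbations.
Let $\alpha\le1$ and put
\begin{equation*}
\omega=e^{\jj(\pi/2+\alpha)},\quad y_0=\frac{\pi^2}{4\alpha}+\frac\pi2,\quad\rho^2=\tanh y_0,
\end{equation*}
so that $g(\jj\rho^2)=\omega$.

We first show that $|g-\omega|\ge\alpha/32$ on the circle $|\zeta|=\rho$.
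With $\zeta=\tan(x+\jj y)$ and $|x|<\pi/4$, we have $(1+|\zeta|^2)/(1-|\zeta|^2)=\cosh2y/\cos2x$.
The circle is therefore given by $\cosh2y=e^{2y_0}\cos2x$.
If $|g(\zeta)-\omega|<\alpha/32$, then taking logarithms gives
\begin{equation*}
|x+\jj(y-y_0-k\pi^2/\alpha)|<\pi/32<0.1
\end{equation*}
for an integer $k$.
For $k=0$, we get $\cosh2y<0.7e^{2y_0}$ and $\cos2x>0.9$.
For $k\ne0$, we get $|y|>y_0+1$ and $\cosh2y>3e^{2y_0}$.
In neither case is $\zeta$ on the circle.

Consequently $\mathsf T_\rho-\omega I$, which represents multiplication by $g(\rho\zeta)-\omega$, is bounded below by $\alpha/32$.
Its transpose has a right inverse $Z$ with $\|Z\|\le32/\alpha$ and annihilates $v^0=((\jj\rho)^a)_{a\ge0}$.
Let $\Delta$ be a complex diagonal $h\times h$ matrix with $\|\Delta\|\le\alpha/128$, extended by zeros.
Then $v=(I+Z\Delta)^{-1}v^0$ satisfies
\begin{equation*}
(\mathsf T_\rho-\omega I+\Delta)^Tv=0,\qquad\|v-v^0\|\le\|v^0\|/3.
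\end{equation*}
So $x=(\rho^av_a)_{a\ge0}$ satisfies $(\mathsf T-\omega I+\Delta)^Tx=0$.
Since $\|(\rho^av^0_a)\|^2=\|v^0\|^2/(1+\rho^2)$, we have $\|x\|\ge\|v^0\|/3$.
Hence the tail $(x_a)_{a\ge h}$ has norm at most $4\rho^h\|x\|$.
If $\rho^h\le1/8$, truncation gives $\smin(T-\omega I+\Delta)\le8e^{1/2}\rho^h$.
Otherwise we use $\|T-\omega I+\Delta\|\le3$.
Since $-\log\rho\ge e^{-2y_0}\ge1/(47l_*)$, both cases yield
\begin{equation}\label{eq:robust}
\smin(T-\omega I+\Delta)\le24e^{-h/(47l_*)}.
\end{equation}

For $\alpha\ge32$ we use a banded matrix.
Let $\tau=e^{\alpha/2}/8$, and let $E_{a,b}$ be the matrix units with indices $0,\dots,2h$.
Define
\begin{equation*}
T'=\Big(I+\sum_{k=1}^hE_{2k,2k-1}\Big)\Big(I+\tau\sum_{k=1}^hE_{2k-1,2k-2}\Big).
\end{equation*}
Both sums have square zero, so $\|(T')^{\pm1}\|\le2(1+\tau)\le e^{\alpha/2}$.
Row $0$ has norm one, and the other rows have squared norm $1+\tau^2$ or $2+\tau^2$.
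For $\Delta=\diag(\epsilon_a)>0$, forward substitution shows that the $(2h,0)$ entry of $(T'+\Delta)^{-1}$ has modulus
\begin{equation*}
\frac1{1+\epsilon_0}\prod_{k=1}^h\frac{\tau\epsilon_{2k-1}}{(1+\epsilon_{2k-1})(1+\epsilon_{2k})}.
\end{equation*}
Suppose that
\begin{equation}\label{eq:eps}
0<\epsilon_a\le2e^{\alpha/8}\ \ (a\ge0),\qquad\epsilon_a\ge e^{-\alpha/8}\ \ (a\ge1).
\end{equation}
Then each factor of the product is at least $e^{\alpha/4}/48\ge e^{\alpha/8}$, and
\begin{equation}\label{eq:band}
\smin(T'+\Delta)\le3e^{-\alpha(h-1)/8}.
\end{equation}

The next theorem collects what has been proved.

\begin{theorem}\label{thm:phase}
\begin{enumerate}
\item For every standard solution and every $F\in\cF$, \eqref{eq:phase} holds for all $\rho\in(0,1)$.
Moreover, \eqref{eq:accretive} holds with $\rho=e^{-\mu}$, where $\mu\le c/l_*$ depends only on $\alpha$.
One can take $G=I$ if $\alpha\le1/4$ or all $A_{aa}$ are symmetric.
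\item If $\alpha\le1$ and $\omega=e^{\jj(\pi/2+\alpha)}$, then \eqref{eq:robust} holds for all diagonal $\Delta$ with $\|\Delta\|\le\alpha/128$.
\item If $\alpha\ge32$, then \eqref{eq:eps} implies \eqref{eq:band}.
\end{enumerate}
\end{theorem}

\section{Discrete Time}
\label{sec:discrete}

\subsection{Gains without Overshoot}
\label{sec:mono}

Suppose that $\re\langle A_\rho x,x\rangle\ge b_0\|x\|^2$ and $\|A_\rho\|\le b_1$ for some $\rho=e^{-\mu}$ and $b_0>0$.
Take $d_a=b_0b_1^{-2}e^{2\mu(a-l)}$.
Then $B=D^{1/2}A_\rho D^{1/2}$, and with $y=D^{1/2}x$,
\begin{align*}
\|x-Bx\|^2&\le\|x\|^2-2b_0\|y\|^2+d_lb_1^2\|y\|^2\\
&\le\big(1-(b_0/b_1)^2e^{-2\mu l}\big)\|x\|^2.
\end{align*}
So \eqref{eq:spec} holds with
\begin{equation}\label{eq:mono}
M=1,\qquad N=2(b_1/b_0)^2e^{2\mu l}.
\end{equation}
When Theorem \ref{thm:phase} allows $G=I$, this gives $N\le P^{13}e^{cl/l_*}$.

\subsection{Gains with Overshoot}

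Let $\mu$ and $\tilde A$ be as in \eqref{eq:accretive}, and take $d_a=de^{\gamma(a-l)}$ with $d,\gamma>0$.
The idea is that a given frequency is amplified only by the tasks whose gains are close to it.
Define $\beta\in(0,\pi/4)$ by $\sin2\beta=P^{-6}$, and fix $z\ne0$ with $|\arg z|\ge\pi/2-\beta$.
Split the tasks into three consecutive groups according to whether $d_a/|z|$ is below, inside, or above $[e^{-3\alpha},e^{3\alpha}]$.
This makes $A-zD^{-1}$ block triangular with at most three diagonal blocks.

A diagonal block of $A$ on consecutive tasks inherits the bounds \eqref{eq:norm}.
So the first and third diagonal blocks of $A-zD^{-1}$ have smallest singular values at least $e^{3\alpha}-e^{2\alpha}$ and $e^{-2\alpha}-e^{-3\alpha}$, respectively.
Both numbers are at least $P^{-4}$.

Let $x$ be a unit vector supported on the middle group.
By \eqref{eq:accretive}, the number $\langle\tilde Ax,x\rangle$ has modulus at least $P^{-3}$ and lies within the angle $\pi/2-2\beta$ of the positive axis.
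The number $z\langle D^{-1}x,x\rangle$ lies on the ray through $z$.
Their distance is therefore at least $P^{-3}\sin\beta\ge P^{-10}$.
Indices in the middle group differ by at most $6\alpha/\gamma$.
On this group, the similarity between $\tilde A$ and $A$ commutes with $D$ and has condition number at most $\kappa e^{6\mu\alpha/\gamma}$.
Thus the inverse of the middle block has norm at most $P^{11}e^{6\mu\alpha/\gamma}$.

In block forward substitution, each of the three inverses occurs at most once in any product.
Since $z(B-zI)^{-1}=A(A-zD^{-1})^{-1}-I$, we obtain
\begin{equation}\label{eq:res}
\|z(B-zI)^{-1}\|\le\Gamma=P^ce^{6\mu\alpha/\gamma},
\end{equation}
where we may assume $\Gamma\ge2$.

Put $z_1=\sin\beta$, $d=z_1e^{-2\alpha}/2$, and $z_0=de^{-2\alpha-\gamma l}/2$.
Then $\|B\|\le z_1/2$ and $\|B^{-1}\|\le1/(2z_0)$.
By Neumann series, \eqref{eq:res} also holds for $|z|\le z_0$ and $|z|\ge z_1$.
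So it holds everywhere outside the interior of
\begin{equation*}
\Omega=\{z\mid z_0\le|z|\le z_1,\ |\arg z|\le\pi/2-\beta\}.
\end{equation*}
On $\Omega$ we have $|1-z|^2\le1-z_1|z|$.
We insert these bounds into
\begin{equation*}
(I-B)^i=\frac1{2\pi\jj}\oint(1-z)^i(zI-B)^{-1}dz.
\end{equation*}
If $iz_0\ge1$, we integrate over the boundary of $\Omega$.
The arcs contribute at most $\Gamma e^{-iz_0z_1/2}$, and the two segments contribute at most
\begin{equation*}
\frac\Gamma\pi\int_{z_0}^\infty e^{-iz_1s/2}\frac{ds}s\le\frac\Gamma{z_1}e^{-iz_0z_1/2}.
\end{equation*}
If $1\le i<1/z_0$, we integrate over the boundary of the union of $\Omega$ and the disc $|z|\le\min\{z_1,1/i\}$.
On this disc $|1-z|^i\le e$, so the integral is at most $\Gamma(e+1+1/z_1)$.
In both cases,
\begin{equation*}
\|(I-B)^i\|\le10\,\Gamma z_1^{-1}e^{-iz_0z_1/2}.
\end{equation*}
The overshoot is thus at most $P^ce^{6\mu\alpha/\gamma}$, and the time constant is at most $P^ce^{\gamma l}$ samples.
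Choose $\gamma=\log N/(2l)$.
Then $l$ tasks are $(M,N)$-feasible whenever $M,N\ge P^{2c}$ and
\begin{equation}\label{eq:suff}
24\mu\alpha l\le\log M\log N.
\end{equation}

\subsection{Necessity}

Let $M,N\ge P$, and suppose that some gains $d_1,\dots,d_l$, not necessarily monotone, give \eqref{eq:spec} for all $F\in\cF$.
For $\re z<0$, the series $(B-zI)^{-1}=\sum_i(I-B)^i/(1-z)^{i+1}$ shows that
\begin{equation}\label{eq:kreiss}
\smin(B-zI)\ge|\re z|/M.
\end{equation}
The choice $C=I$ gives $|1-d_a|\le e^{-1/N}$, so $d_a\in[1/(2N),2]$.
Let $0<\delta\le\log4N$.
By the pigeonhole principle, there are $d>0$ and a set $S$ of tasks such that
\begin{equation}\label{eq:pigeon}
|S|\ge\delta l/\log4N,\qquad|\log(d_a/d)|\le\delta\quad(a\in S).
\end{equation}
Let $C$ equal $T$ or $T'$ on the first coordinates of the tasks in $S$, and let it equal the identity on all other coordinates.
Then $C_D=I$ and $L$ is diagonal.
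So $B$ has the direct summand $B_S=dTE$ or $B_S=dT'E$, where $E$ is the restriction of $LD/d$ to the chosen coordinates.

If $\alpha\le1/200$, we use $T$ and $\delta=\alpha/400$.
The bounds on the row norms give $\|\log E\|\le\delta+\alpha^2/2\le\alpha/200$.
Hence \eqref{eq:robust} applies to $\Delta=\omega(I-E^{-1})$.
On the other hand,
\begin{equation*}
T-\omega I+\Delta=(B_S-d\omega I)(dE)^{-1}
\end{equation*}
has smallest singular value at least $\sin\alpha/(2M)$ by \eqref{eq:kreiss}.
Therefore $|S|\le cl_*\log M$.

If $\alpha\ge32$, we use $T'$ and $\delta=\alpha/8$.
After dropping at most one task, $S$ has $2h+1$ elements, and we may assume $h\ge1$.
Let $\ell\in[e^{-\alpha},1]$ be the entry of $L$ for row $1$ of $T'$.
The entry for row $0$ is one, and the entries for the other rows lie in $[\ell/2,\ell]$.
So $\Delta=\ell E^{-1}$ satisfies \eqref{eq:eps}.
By \eqref{eq:kreiss}, the matrix $T'+\Delta=(B_S+d\ell I)(dE)^{-1}$ has smallest singular value at least $e^{-2\alpha}/M$.
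Since $\log M\ge\alpha$, \eqref{eq:band} again gives $|S|\le cl_*\log M$.

In both cases, \eqref{eq:pigeon} yields
\begin{equation}\label{eq:nec}
l\le c\,(l_*/\alpha)\log M\log N.
\end{equation}
If $1/200<\alpha<32$, the matrices built for $\alpha=1/200$ remain admissible, and $l_*/\alpha$ is bounded below by an absolute constant.
So \eqref{eq:nec} holds for all $\alpha$.

For $M=1$, a single Jacobian defeats every decoupled solution.
Take scalar tasks and $C=T$ of size $l$.
For any diagonal $L$ and any gains, $B=TD'$ with a real diagonal $D'$.
If \eqref{eq:spec} holds with $M=1$, then $\re\langle Bx,x\rangle\ge0$ for all $x$.
The entries of $D'$ are the eigenvalues of $B$, so they lie in $[1/(2N),2]$.
Let $\re\omega<0$, and choose a unit vector $x$ with $\|(T^T-\omega I)x\|=\epsilon=\smin(T-\omega I)$.
Then
\begin{equation}\label{eq:onenec}
0\le\re\langle D'x,T^Tx\rangle\le-\frac{|\re\omega|}{2N}+2\epsilon.
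\end{equation}
For $\alpha\le1$ we insert \eqref{eq:robust}.
For $1<\alpha<32$ we use the matrix built for $\alpha=1$.
For $\alpha\ge32$ we use $T'$, padded by a unit entry if $l$ is even, with $\omega=-1$ and \eqref{eq:band}.
Each case gives $l\le cl_*\log N$.

Together with \eqref{eq:mono}, \eqref{eq:suff}, and \eqref{eq:nec}, this proves our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2,c_3>0$ with the following properties.
Consider a standard solution, with or without preconditioning and with arbitrary task dimensions.
Let $M,N\ge P^{c_3}$ and
\begin{equation*}
\Lambda=\frac{e^{\pi^2/(2\alpha)}}{\alpha(1+\alpha)}\log M\log N.
\end{equation*}
\begin{enumerate}
\item If $l\le c_1\Lambda$, then $l$ tasks are $(M,N)$-feasible, with gains in geometric progression.
\item If $l>c_2\Lambda$, then $l$ tasks are not $(M,N)$-feasible.
\item If $l\le c_1l_*\log N$, then $l$ tasks are $(1,N)$-feasible.
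For the second formula in \eqref{eq:standard}, we assume here that $\alpha\le1/4$ or that the tasks are scalar.
\item If the tasks are scalar and $l>c_2l_*\log N$, then there is one $F\in\cF$ for which no decoupled solution, standard or not, satisfies \eqref{eq:spec} with overshoot $1$, whatever the gains.
\end{enumerate}
\end{theorem}

Item 4 covers gains computed from the Jacobian, as in \cite{Marti2020}.
In the worst case, the decrease of $\|e\|$ per sample that they can guarantee is exponentially small in $l$.
Item 2 also survives knowledge of the Jacobian when the task dimensions are large.

\begin{corollary}
For every $l$ there is an affine mechanism with $F\in\cF$ and $m_a\le2^l$ on which a standard solution satisfies \eqref{eq:spec} with $M,N\ge P^{c_3}$ only if $l\le c_2\Lambda$.
\end{corollary}
\begin{proof}
For scalar tasks, the proof of \eqref{eq:nec} uses one matrix $C$ for each set $S$, with $C=I$ for $S=\emptyset$.
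Take their direct sum, and let task $a$ consist of the $a$-th rows of all summands.
Then $B$ is the direct sum of the corresponding closed loops, so each of them satisfies \eqref{eq:spec}.
\end{proof}

The constants in Theorem \ref{thm:main} are far apart, but the effect appears at moderate sizes.
Take $C=T$ and $\omega=e^{\jj\varphi}$ with $\varphi\in(\pi/2,\pi]$, and let
\begin{equation*}
\Phi=\frac{|\cos\varphi|}{\sqrt\kappa}\Big(\coth^{2l}\frac{\pi\varphi}{2\alpha}-1\Big)^{1/2}.
\end{equation*}
By \eqref{eq:pseudo} and \eqref{eq:kreiss}, equal gains with $L=I$ give $M\ge\Phi$.
By \eqref{eq:onenec}, any decoupled solution without overshoot has $N\ge\Phi/4$.
For $\kappa=100$, twenty scalar tasks, and $\varphi=1.7$, we get $\Phi>5000$.

\section{Preconditioning}
\label{sec:pre}

Fix $\sigma_\pm$ and a standard solution.
Every fixed weight $w>0$ leaves $\alpha>0$, so Theorem \ref{thm:main} applies with constant $l_*$ and $P$.
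Feasibility is preserved when $M$ or $N$ increases.
Hence the smallest feasible $\log(MN)$ is of order $\sqrt l$, and for a fixed $M\ge P^{c_3}$ the smallest feasible $\log N$ is of order $l$.

The weight must therefore decrease with $l$.
Define $\sigma_*$ by $\sigma_*^{-2}=\sigma_-^{-2}-\sigma_+^{-2}$.
As $w\to0$,
\begin{equation*}
2\alpha=\log\frac{1+w^2/\sigma_-^2}{1+w^2/\sigma_+^2}=\frac{w^2}{\sigma_*^2}+O(w^4),
\end{equation*}
so $l_*$ is of order $\exp(\pi^2\sigma_*^2/w^2)$.
Put
\begin{equation}\label{eq:w}
w=\xi\sigma_*/\sqrt{\log l}
\end{equation}
with a fixed $\xi>0$.
Then $l_*$ is of order $l^{\pi^2/\xi^2}$, while $P$ and $1/\alpha$ are of order $\log l$.

Let $\xi<\pi$ and take $\rho=e^{-1/l}$.
The bound on the angle in \eqref{eq:phase} tends to $\xi^2/(2\pi)<\pi/2$.
For large $l$, Section \ref{sec:mono} therefore applies with $\mu=1/l$, $b_0=\frac12\cos(\xi^2/(2\pi))$, and $b_1=2$.

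Let $\xi>\pi$, and suppose that $l$ tasks are $(M,N)$-feasible.
They remain feasible when both $M$ and $N$ are raised to $MNP^{c_3}$.
Theorem \ref{thm:main} then gives $\log^2(MNP^{c_3})\ge\alpha l/(c_2l_*)$.

We have obtained the following.

\begin{theorem}\label{thm:pre}
Fix $\sigma_\pm$ and a standard solution, and let $l\to\infty$.
\begin{enumerate}
\item Without preconditioning, or with any fixed $w>0$, the infimum of $MN$ over feasible pairs is $e^{\Theta(\sqrt l)}$.
For a fixed $M\ge P^{c_3}$, the infimum of feasible $N$ is $e^{\Theta(l)}$.
\item Under \eqref{eq:w} with $\xi<\pi$, $l$ tasks are $(1,N)$-feasible for all large $l$, with $N$ depending only on $\xi$ and with $k_1\le\dots\le k_l\le e^2k_1$.
\item Under \eqref{eq:w} with $\xi>\pi$, every feasible pair satisfies $\log(MN)\ge l^{(1-\pi^2/\xi^2)/2-o(1)}$.
\end{enumerate}
\end{theorem}

For comparison, the gains proposed in \cite[Section V-B]{An2019b} have a bounded ratio $k_l/k_1$ only when $w=O(1/(l\sqrt m))$.

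\section{Damping}
\label{sec:damp}

We now let $R=I$ and drop the normalization, so that $F=C\hat J$.
The undamped recursive solution has $A=I$ on $\cF$ and hence no limit on the number of tasks, but it is unbounded near singularities.
We ask whether a solution can be bounded everywhere and still be free of the limit.

\subsection{The Damped Recursive Solution}

With exact projectors and constant damping $\lambda>0$, the recursive solution is $u=\hat J^Ty$, where
\begin{equation*}
y_a=C_{aa}^T(C_{aa}C_{aa}^T+\lambda^2I)^{-1}\Big(r_a-\sum_{b<a}C_{ab}y_b\Big).
\end{equation*}
Equivalently,
\begin{equation}\label{eq:rec}
U=\hat J^T(C+\lambda^2C_D^{-T})^{-1}.
\end{equation}
If $\lambda<\sigma_-$, the term $C$ dominates and $\|U\|\le\sigma_-/(\sigma_-^2-\lambda^2)$.
If $\lambda>\sigma_+$, the other term dominates and $\|U\|\le\sigma_+/(\lambda^2-\sigma_+^2)$.

Let $\sigma_-<\lambda<\sigma_+$.
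With $g$ from \eqref{eq:g}, choose $b\in(-1,1)$ such that $s_0g(b)=\lambda$.
The function $\tilde g(\zeta)=s_0g((\zeta+b)/(1+b\zeta))$ has real coefficients, satisfies $\tilde g(0)=\lambda$, and maps the disc onto the annulus $\sigma_-<|z|<\sigma_+$.
So $\tilde g(\zeta_1)=-\lambda$ for some $\zeta_1$ with $0<|\zeta_1|<1$.
Take scalar tasks, and let $C$ be the $l\times l$ Toeplitz matrix of $\tilde g$.
Then $F\in\cF$ and $C_D=\lambda I$, and \eqref{eq:pseudo} gives
\begin{equation*}
\|U\|=\|(C+\lambda I)^{-1}\|\ge\sigma_+^{-1}\big(|\zeta_1|^{-2l}-1\big)^{1/2}.
\end{equation*}
The undamped solution has $\|U\|\le1/\sigma_-$ at the same Jacobians, so the growth is caused by the damping.

\subsection{A Solution without the Limit}

Let $\Pi_ar=(r_1,\dots,r_a)$ and $F_{1:a}=\Pi_aF$.
Put $\sigma_a=\smin(F_{1:a})$ and $\sigma_{l+1}=0$, so that $\sigma_1\ge\dots\ge\sigma_{l+1}$.
With $\chi(s)=\min\{1,s/\lambda\}^3$, define for every $F\in\R^{m\times n}$
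\begin{equation}\label{eq:new}
U=\sum_{a=1}^l\big(\chi(\sigma_a)-\chi(\sigma_{a+1})\big)F_{1:a}^+\Pi_a,
\end{equation}
where $F_{1:a}^+$ is the pseudoinverse.
Blending the pseudoinverses of subsets of tasks is a known way to smooth task transitions \cite{Mansard2009}.
The weights in \eqref{eq:new} are chosen to make every constant independent of $l$.

If $F$ has full row rank, then $F_{1:a}^+\Pi_a=\hat J^T\Pi_a^T\Pi_aC^{-1}$, and so
\begin{equation*}
U=\hat J^T\Xi C^{-1},\qquad\Xi=\diag(\chi(\sigma_a)I_{m_a}).
\end{equation*}
This is \eqref{eq:class} with $L=C_D^{-T}\Xi C^{-1}$, and $A=C\Xi C^{-1}$.
For rank deficient $F$, the same formula for $U$ applies to the longest initial list of tasks that has full row rank.
Thus $FU$ is always block lower triangular, and $\Pi_aFU=\Pi_a$ whenever $\sigma_a\ge\lambda$.
For $F\in\cF$, $K=kI$, and $\eta k\le1$, we have $I-B=C(I-\eta k\Xi)C^{-1}$.
Since $\|F^+x\|=\|C^{-1}x\|$, it follows that
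\begin{equation}\label{eq:contract}
\|F^+(I-B)x\|\le(1-\eta k\chi(\sigma_-))\|F^+x\|.
\end{equation}

We prove that $U$ is bounded and Lipschitz.
The $a$-th term of \eqref{eq:new} is continuous where $\sigma_a>0$ and has norm at most $\sigma_a^2/\lambda^3$.
So $U$ is continuous, and it suffices to consider matrices of full row rank.
Let $y=C^{-1}r$ with $\|r\|=1$.
For $s>0$, the tasks with $\sigma_a>s$ form an initial list, so $\sum_{\sigma_a>s}\|y_a\|^2\le s^{-2}$.
For $b>1$, integration in $s$ gives
\begin{equation}\label{eq:layer}
\sum_a\min\Big\{1,\frac{\sigma_a}\lambda\Big\}^{2b}\|y_a\|^2\le\int_0^\lambda\frac{2bs^{2b-3}}{\lambda^{2b}}ds=\frac{b}{(b-1)\lambda^2}.
\end{equation}
The case $b=3$ shows that $\|U\|\le\sqrt{3/2}/\lambda$.

A segment between two matrices of full row rank contains only finitely many rank deficient ones.
Traverse it with $\|\dot F\|=1$.
Away from those points $U$ is locally Lipschitz, and almost everywhere
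\begin{equation*}
\dot U=\hat J^T\dot\Xi C^{-1}+\sum_a\big(\chi(\sigma_a)-\chi(\sigma_{a+1})\big)\frac{dF_{1:a}^+}{dt}\Pi_a.
\end{equation*}
Since $|\dot\sigma_a|\le1$, the case $b=2$ of \eqref{eq:layer} bounds the first term by $3\sqrt2/\lambda^2$.
For $X$ of full row rank,
\begin{equation*}
\frac{dX^+}{dt}=-X^+\dot XX^++(I-X^+X)\dot X^T(XX^T)^{-1}.
\end{equation*}
Hence $\|dF_{1:a}^+/dt\|\le2/\sigma_a^2$, and the sum is at most $\int_0^\lambda2\chi'(s)s^{-2}ds=6/\lambda^2$.
Altogether $\|\dot U\|\le11/\lambda^2$.

The two solutions compare as follows.

\begin{theorem}\label{thm:damp}
Let $\lambda>0$ and $R=I$.
\begin{enumerate}
\item For \eqref{eq:rec}, $\sup_{F\in\cF}\|U\|$ is bounded in $l$ if $\lambda\notin[\sigma_-,\sigma_+]$.
With scalar tasks, it grows at least exponentially in $l$ if $\lambda\in(\sigma_-,\sigma_+)$.
\item The solution \eqref{eq:new} preserves priority and executes the first $a$ references exactly whenever $\smin(F_{1:a})\ge\lambda$.
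For all $F,F'\in\R^{m\times n}$, it satisfies $\|U(F)\|\le\sqrt{3/2}/\lambda$ and
\begin{equation*}
\|U(F)-U(F')\|\le11\lambda^{-2}\|F-F'\|.
\end{equation*}
\item With $K=kI$ and $\eta k\le1$, the solution \eqref{eq:new} satisfies \eqref{eq:spec} on $\cF$ for every $l$, with $M=\sigma_+/\sigma_-$ and $N=1/(\eta k\chi(\sigma_-))$.
\end{enumerate}
\end{theorem}

If $F_{1:a}$ is rank deficient, then \eqref{eq:new} switches off task $a$ and all tasks below it.
For the tasks below $a$, this cannot be avoided by any $U$ that is continuous on $\R^{m\times n}$ and preserves priority.
Indeed, let $y^TF_{1:a}=0$ with $y\ne0$, and add $tyv^T$ to $F_{1:a}$, where $v$ is arbitrary.
For $t\ne0$ and $b>a$, priority forces $v^TU_b=0$, where $U_b$ is the $b$-th block column of $U$.
Letting $t\to0$ gives $U_b(F)=0$.

\section{Task Convergence}
\label{sec:conv}

It remains to carry the positive results over to nonlinear kinematics and moving targets.
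We use a time-invariant version of the nonsingular task spaces of \cite{An2019b}.
Let $\mathcal Q\subset\R^n$, and assume that there are positive constants $L_F,\theta,r_{\mathcal Q},M_U$, and $\nu\le1$ such that
\begin{enumerate}
\item[(A1)] $F$ is $L_F$-Lipschitz on $\R^n$, and $F(q)\in\cF$ for $q\in\mathcal Q$;
\item[(A2)] $p$ is continuously differentiable with $\sup_t\|\dot p(t)\|=v<\infty$, and $\|p(t)-f(q)\|>\theta$ for all $t$ and all $q\notin\mathcal Q$ within distance $r_{\mathcal Q}$ of $\mathcal Q$;
\item[(A3)] on $\mathcal Q$ we have $\|U\|\le M_U$, $\eta\|K\|\le M_U$, and $\|(I-B)x\|_q\le(1-\nu)\|x\|_q$, where $\|x\|_q$ is either always $\|x\|$ or always $\|F(q)^+x\|$.
\end{enumerate}
Below, $c_0\ge1$ is a sufficiently large constant that depends only on $\sigma_\pm$, $L_F$, and $M_U$.

Suppose that $q_i\in\mathcal Q$ and that $\phi_i=\|e_i\|_{q_i}$ and $\eta v$ are at most some $\theta'\le1$.
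The update rule and Taylor's formula give
\begin{align*}
\|q_{i+1}-q_i\|&\le c_0(\phi_i+\eta v),\\
\|e_{i+1}-(I-B(q_i))e_i\|&\le c_0(\phi_i^2+\eta v).
\end{align*}
For small $\theta'$, the step is at most $r_{\mathcal Q}$ and $\|e_{i+1}\|\le\theta$.
So $q_{i+1}\in\mathcal Q$ by (A2).

For $q,q'\in\mathcal Q$ and $y=F(q)^+x$, we can write $x=F(q')y+(F(q)-F(q'))y$.
This shows that
\begin{equation*}
\|x\|_{q'}\le(1+L_F\|q'-q\|/\sigma_-)\|x\|_q
\end{equation*}
for the second norm in (A3), and the inequality is trivial for the first.
After enlarging $c_0$, we get $\phi_{i+1}\le(1-\nu)\phi_i+c_0(\phi_i^2+\eta v)$.
Require further that $\theta'\le\nu/(2c_0)$ and $\eta v\le\nu\theta'/(2c_0)$.
Then
\begin{equation*}
\phi_{i+1}\le(1-\nu/2)\phi_i+c_0\eta v\le\theta',
\end{equation*}
and the argument continues by induction.

For \eqref{eq:new}, condition (A3) follows from \eqref{eq:contract} and Theorem \ref{thm:damp}.
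In item 2 of Theorem \ref{thm:pre}, it holds in the Euclidean norm.
There $s_\pm\to1$, so $L$ and $\eta K$ stay bounded.
So does $U$, because $R^{-1}\hat J^T=(F^TF+w^2I)^{-1}F^TC^{-T}$ has norm at most $1/(\sigma_-s_-)$.

This establishes our last result.

\begin{theorem}\label{thm:track}
Assume (A1) to (A3).
There are $\theta_0,M_0>0$, depending only on $\sigma_\pm,L_F,\theta,r_{\mathcal Q},M_U$, and $\nu$, such that if $q_0\in\mathcal Q$, $\|e_0\|\le\theta_0$, and $\eta v\le\theta_0$, then $q_i\in\mathcal Q$ and
\begin{equation*}
\|e_i\|\le M_0\big((1-\nu/2)^i\|e_0\|+\eta v\big)\qquad(i\ge0).
\end{equation*}
For fixed $\sigma_\pm$ and $\lambda$, condition (A3) holds with constants independent of $l$, $m$, and $n$ in two cases:
\begin{enumerate}
\item the solution \eqref{eq:new} with $K=kI$ and a fixed $\eta k\in(0,1]$;
\item a standard solution with the weight and gains of item 2 of Theorem \ref{thm:pre}, for all large $l$.
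\end{enumerate}
\end{theorem}

\section{Conclusion}
\label{sec:end}

We have shown that the limit on the number of tasks suggested in \cite{An2019b} is a property of the standard decoupled solutions themselves.
For constant gains and the worst Jacobian in a given range of singular values, its order is \eqref{eq:main} once $M$ and $N$ are large enough.
Preconditioning escapes the limit when its weight decreases with the number of tasks, and the critical weight is $\pi\sigma_*/\sqrt{\log l}$.
Priority itself imposes no such limit, since the solution \eqref{eq:new} preserves priority with a gain, a Lipschitz constant, and a sampling period that do not depend on $l$.
Our lower bounds concern worst cases, and a particular robot may behave better.
We have not treated gains that vary in time, nor determined the order of the limit when $M>1$ and the gains of scalar tasks are tuned to one known Jacobian.

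\end{document}
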